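# Exact stability conditions for the jam modes of a rotor on isotropic supports with one or several loads

Claude

*Autonomous unpublished manuscript*

A balanced rotor on isotropic viscoelastic supports carries freely moving loads (balls, rollers or pendulums). The local stability of the modes in which the loads jam is determined for the flat model, without expansion in a small parameter. Here b is the damping in the supports, β the friction coefficient of the loads, ε their relative mass, and n the rotor speed.

With one load there are at most three jam frequencies. When three distinct ones exist:

– the slowest mode is always stable and the middle one is always unstable;

– the fastest mode is stable if β ≤ (1−2ε)b;

– for every ratio β/b > 1, the fastest mode is unstable for suitable, arbitrarily small ε and b and suitable n. This corrects the published conclusion that it is stable.

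For b ≤ 1/6, one explicit inequality decides whether this instability occurs. If it does, it ends in a Hopf bifurcation at a unique, fourth characteristic speed.

With any number K ≥ 2 of identical loads, exactly one jam mode is stable for n < 1+ε/(bβ), and all jam modes are unstable for n > 1+ε/(bβ).

**Keywords:** auto-balancer, Sommerfeld effect, vibration exciter, stability of motion, Hopf bifurcation.

## 1. Introduction

A load that moves freely inside a rotor may fail to reach the rotor speed and rotate at a lower constant speed. This jamming is a form of the Sommerfeld effect. It is harmful in an auto-balancer and useful in a vibration exciter. Two uses are proposed in [1]:

– the slowest jam mode, to excite resonance vibrations;

– the fastest jam mode, to excite non-resonance vibrations.

Either use requires the mode to be stable. One therefore needs stability conditions that are proved for whole ranges of parameters and that cover devices with several loads.

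## 2. Literature review and problem statement

The classical theory of the Sommerfeld effect is asymptotic [2]. It relates stability to the slope of the torque balance curve, and it was applied to a whirling shaft in [3]. For auto-balancers, non-synchronous motions were studied by an approximate analytical method in [4]. The two-ball device was studied by harmonic balance in [5] and by numerical continuation in [6]. These results are approximate or refer to particular parameter values.

The jam modes of a balanced rotor with many identical loads were found exactly in [7]. They include modes in which the loads are not combined. As noted in [1], the large number of steady motions makes their stability difficult to study.

The closest work is [1], which treats one load. It derives the characteristic polynomial and shows, from the sign of its lowest coefficient, that the middle mode is unstable. The other Routh–Hurwitz conditions are checked numerically for b = 0.1, β = ε = 0.01. The paper then concludes that the slowest and the fastest modes are both asymptotically stable.

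The friction on a load, however, acts in a rotating frame. Such friction is known to be able to destabilize a rotor above its critical speed [8]. A slope condition cannot detect this, because the roots cross the imaginary axis away from zero. The problem is thus to locate all purely imaginary roots, and then to treat several loads.

## 3. The aim and objectives of the study

The aim is to determine which jam modes are locally stable, using the exact equations of motion. The tasks are:

– to obtain stability conditions for one load at all parameter values;

– to find how the stability of the fastest mode changes with the rotor speed when b ≤ 1/6;

– to classify the jam modes of several loads, none of which outweighs the others together.

## 4. Methods for studying the stability of jam modes

The equations of motion are invariant under rotations. A jam mode is a one-parameter family of motions, and it becomes an equilibrium once the common angle is eliminated. The elimination removes one zero root of the characteristic equation.

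A mode is called *stable* if all the remaining roots have negative real parts, and *unstable* if one of them has a positive real part. By Lyapunov's first method, these properties imply exponential orbital stability and orbital instability, respectively.

Two classical theorems are used.

*Hermite–Biehler theorem* [9]. Let Π be a real quintic with Π(iω) = bE(ω²)+iωO(ω²), where b > 0 and the quadratics E, O have positive leading coefficients. All roots of Π have negative real parts if and only if the roots x₁, x₂ of E and o₁, o₂ of O are real and 0 < x₁ < o₁ < x₂ < o₂.

*Hopf theorem* [10]. Consider an equilibrium of an analytic system with a parameter. Suppose that a simple pair of nonzero eigenvalues crosses the imaginary axis with nonzero speed, and that no other eigenvalue lies on that axis. Then a family of nonconstant periodic solutions branches from the equilibrium.

We also use two standard devices. One is to follow the roots along a path in parameter space. The other, taken from the theory of coupled oscillators, is to separate the perturbations that split a cluster from those that preserve it.

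## 5. Stability of the jam modes in the flat model

### 5. 1. Mechanical-mathematical model

#### 5. 1. 1. Equations of motion

Let z be the complex displacement of the rotor center, and let φ₁, …, φ_K be the angles of the loads, both in fixed axes. The loads may differ in mass. They have the same geometry, and their friction coefficients are proportional to their masses. The dimensionless equations are

$$
\ddot z+b\dot z+z+\varepsilon\frac{d^2}{dt^2}\sum_{j=1}^K m_je^{i\varphi_j}=0,\qquad
\ddot\varphi_j+\beta(\dot\varphi_j-n)+\operatorname{Im}(\ddot z\,e^{-i\varphi_j})=0. \tag{1}
$$

Here b, β, n > 0 and 0 < ε < 1. The mass fractions m_j are positive and sum to 1. For K = 1 this is the system of [1], written in fixed axes. Identical loads have m_j = 1/K.

Put

$$D(p)=p^2+bp+1,\qquad G(p)=p^4/D(p),\qquad \chi=\varepsilon b/\beta .$$

For a frequency ν we write

$$s=\nu^2,\quad \sigma=s-1,\quad a=s+1,\quad B=b^2,\quad c=2-B,$$

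$$d=|D(i\nu)|^2=\sigma^2+Bs=s^2-cs+1 .$$

#### 5. 1. 2. Jam modes and equations of first approximation

A *jam mode* is a motion $\varphi_j=\nu t+\alpha_j$, $z=z_0e^{i\nu t}$ with ν ≠ n, taken up to rotation. The load equations show that A = ν²z₀ is nonzero, so we may rotate the axes to make A > 0. Then (1) gives

$$
A\sin\alpha_j=\beta(n-\nu),\qquad \sum_j m_je^{i\alpha_j}=\frac{A\,D(i\nu)}{\varepsilon\nu^4}. \tag{2}
$$

The imaginary part of the second equation shows that n−ν and ν have the same sign. Hence 0 < ν < n.

All sin α_j are equal, so the loads form at most two clusters. The numbers ρ_j = A cos α_j equal ±ρ for some ρ ≥ 0, and

$$
\sum_j m_j\rho_j=\frac{A^2(1-\nu^2)}{\varepsilon\nu^4}. \tag{3}
$$

A mode is *combined* if all α_j coincide, as is always the case for K = 1. For such a mode, (2) reduces to the frequency equation of [1]:

$$
N(\nu)=n,\qquad N(\nu)=\nu+\chi h(\nu),\qquad h(\nu)=\nu^5/d. \tag{4}
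$$

Substitute $\varphi_j=\nu t+\alpha_j+\psi_j$ and $z=(z_0+\zeta)e^{i\nu t}$ in (1). With ∂ = d/dt, the linearized equations are

$$
\begin{aligned}
&D(\partial+i\nu)\zeta+i\varepsilon(\partial+i\nu)^2\sum_j m_je^{i\alpha_j}\psi_j=0,\\
&\ddot\psi_j+\beta\dot\psi_j+\rho_j\psi_j+\operatorname{Im}\big[e^{-i\alpha_j}(\partial+i\nu)^2\zeta\big]=0.
\end{aligned} \tag{5}
$$

### 5. 2. The number of jam frequencies of one load

Differentiation gives

$$
h'(\nu)=\frac{s^2(s^2-3cs+5)}{d^2},\qquad \frac{dh'}{ds}=\frac{s\,\Phi(s)}{d^3},\qquad \Phi=cs^3+(3c^2-6)s^2-9cs+10. \tag{6}
$$

If c ≤ 2√5/3, then h′ ≥ 0 and N is strictly increasing.

Let c > 2√5/3, which implies B < 0.51. Then h′ starts from 0, is positive for small s, is negative somewhere, and tends to 1. So it has a local maximum followed by a local minimum. It has no other critical points, since Φ has at most two positive roots by Descartes' rule. Hence N′ = 1+χh′ has at most two positive zeros, counted with multiplicity.

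Finally, h′ > 0 for 0 < s ≤ 1 and every b, because s²−3cs+5 > (s−1)(s−5). We have proved the following.

**Lemma 1.** *Either N is strictly increasing, or N′ has exactly two positive zeros ν₋, ν₊. In the second case the zeros are simple, 1 < ν₋ < ν₊, and B < 0.51.*

As in [1], the characteristic speeds are

$$
n_1=N(\nu_+),\qquad n_2=N(1)=1+\frac{\varepsilon}{b\beta},\qquad n_3=N(\nu_-). \tag{7}
$$

The speeds n₁ and n₃ exist only in the second case of Lemma 1. For n₁ < n < n₃, equation (4) has three simple roots ν₁ < ν₂ < ν₃, at which N′ has the signs +, −, +. In every other case N′ > 0 at a simple root. A root in (0, 1) exists exactly when n < n₂, and it is then simple and the smallest root.

### 5. 3. Stability of the jam modes of one load

#### 5. 3. 1. Characteristic polynomial

Let K = 1, so that ρ₁ = ε Re G(iν). Treating ζ and its conjugate as independent unknowns, we find that the characteristic polynomial of (5) is WΔ, where

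$$
W(\lambda)=D(\lambda+i\nu)D(\lambda-i\nu),
$$

$$
\Delta(\lambda)=\lambda^2+\beta\lambda+\varepsilon\operatorname{Re}G(i\nu)-\frac{\varepsilon}{2}\big[G(\lambda+i\nu)+G(\lambda-i\nu)\big].
$$

The roots of W have negative real parts. Since Im G(iω) = −bh(ω) and h is odd,

$$
\operatorname{Im}\Delta(i\omega)=\frac{\beta}{2}\big[N(\nu+\omega)-N(\nu-\omega)\big]. \tag{8}
$$

Introduce

$$
l=1-B,\quad k=1-3B+B^2,\quad \mu=\frac{ks-l}{d},\quad \eta=\frac{\varepsilon}{1-\varepsilon},\quad \gamma=\frac{\beta+\varepsilon b}{(1-\varepsilon)b}.
$$

Note that γ > η, and that γ ≤ 1 is equivalent to β ≤ (1−2ε)b.

Polynomial division gives G(p) = p²−bp−l+(bcp+l)/D(p). The last term has real part −μ at p = iν. With u = λ(λ+b) we obtain W = u²+2au+d and WΔ = (1−ε)λΠ, where

$$
\Pi(\lambda)=(\lambda+\gamma b)W-\eta\big[(\lambda+b)\big(\mu(u+2a)+l\big)+bc(u+a)\big]. \tag{9}
$$

Stability is decided by this monic quintic. For λ = iω put

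$$x=\omega^2,\qquad v=a-x,\qquad w=2a-x+B,\qquad r=d-xw .$$

Then W(iω) = r+2ibωv and Π(iω) = bE(x)+iωO(x), where

$$
E=\gamma r-2xv-\eta\,[\,l+(c+2\mu)v\,],\qquad O=r+2B\gamma v-\eta\,[\,l+Bc+\mu w\,]. \tag{10}
$$

These are quadratics in x with leading coefficients γ+2 and 1. Dividing (8) by ω and letting ω → 0 gives

$$
\Pi(0)=bE(0)=\frac{\beta\, d\,N'(\nu)}{1-\varepsilon}. \tag{11}
$$

In particular, Π has a positive root when N′(ν) < 0. This is the instability of ν₂ found in [1].

#### 5. 3. 2. Purely imaginary roots

Suppose that N′(ν) > 0 and Π(iω) = 0 for some ω > 0. Then E = O = 0 at x = ω².

By (8), N(ν−ω) = N(ν+ω) > 0. The function N is odd and is positive for positive arguments, so ω < ν. Thus x < s and 1 < v < a. Also N is not strictly increasing, so B < 0.51 and l, c > 0.

Put τ = x+B = w−2v and Λ = wr−4Bv². The terms containing μ cancel in the equation wE−2vO = 0. Since r+xw = d, what remains is

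$$
\gamma\Lambda=2vd+\eta\,[\,l\tau+cv(w-2B)\,]>2vd. \tag{12}
$$

Hence Λ > 0 and r > 0. On the other hand, with y = 2a−x, so that w = y+B and 2v = y−x, we have the identity

$$
\Lambda=wd-xw^2-4Bv^2=wd-\tau(y^2+Bx). \tag{13}
$$

We draw four consequences.

1) *γ > 1.* Since y² > a² > d, (13) gives Λ < (w−τ)d = 2vd. Now compare with (12).

2) *σ² > B(s+c).* From Λ > 0 and B < τ < a we get

$$d>\frac{\tau y^2}{y+B}>\tau(y-B)=\tau(2a-\tau)>B(2a-B).$$

Subtracting Bs gives the claim.

3) *s > 1.* The equation O = 0, together with r > 0, γ > η and 2v > c, gives l+μw > 0. If s ≤ 1, however, then

$$-\mu=\frac{l(1-s)+Bcs}{(1-s)^2+Bs}\ge l .$$

Since w > 1, this is a contradiction.

4) *N″ > 0 on [ν, ∞).* The inequalities in 2) and 3) remain true when s increases. By (6), it is enough to show that they imply Φ(s) > 0. Write

$$\Phi=\sigma^2(cs+10-14B)-B(18s-14)+3B^2s^2 .$$

The coefficient of σ² is positive, so 2) gives

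$$\Phi/B>(2s^2-4s+34)+B(2s^2-18s-38)+B^2(s+14).$$

Drop the last term. The rest is affine in B. At B = 0 it equals 2s²−4s+34, and at B = 0.51 it equals 3.02s²−13.18s+14.62. Both quadratics have negative discriminants, so Φ > 0.

By 4) and N′(ν) > 0, we have N(ν−ω) = N(ν+ω) > n. Therefore (4) has one root in (0, ν−ω) and another in (ν−ω, ν). This proves the next statement.

**Lemma 2.** *Let N′(ν) > 0 and Π(iω) = 0 with ω > 0. Then n₁ < n < n₃, ν = ν₃, and*

$$
\gamma>1,\quad s>1,\quad \sigma^2>B(s+c),\quad 0<x<s,\quad 0<r<d. \tag{14}
$$

#### 5. 3. 3. Conditions of stability

Let N′(ν) > 0. Replace (ε, β) by (θε, θβ), where 0 < θ ≤ 1. This leaves χ, N and ν unchanged. The quantities γ and η increase with θ and tend to 0 as θ → 0.

In that limit Π tends to λW. So for small θ four roots of Π lie in the left half-plane. The fifth is real, and it is negative because Π(0) > 0.

As θ grows to 1, no root passes through zero, by (11). By Lemma 2, no root reaches the rest of the imaginary axis unless n₁ < n < n₃, ν = ν₃ and γ > 1. Outside that case the mode is therefore stable.

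Now suppose that ν₊ exists, and let ν ≥ ν₊. At x = a we have v = 0 and r = d−a(a+B) < 0, so E(a) = γr−ηl < 0. Hence E has simple real roots x₁ < a < x₂. Define

$$
I(\nu)=O(x_1). \tag{15}
$$

For ν > ν₊ we have E(0) > 0, so x₁ > 0. Moreover O(x₂) < 0. Indeed, as θ → 0 we have x₂ → a and O(x₂) → d−a(a+B) < 0. The value O(x₂) cannot vanish for any θ, because x₂ > s would contradict (14).

Thus the roots of E and O interlace exactly when I > 0. If I < 0, they do not interlace and Π has no root on the imaginary axis, so Π has a root in the right half-plane. We arrive at the first result.

**Theorem 1.** *Let K = 1, b, β, n > 0 and 0 < ε < 1. There are at most three jam frequencies.*

*(a) If there are fewer than three distinct frequencies, every simple root of (4) gives a stable mode.*

*(b) If there are three, the mode ν₁ is stable and the mode ν₂ is unstable. The mode ν₃ is stable when I(ν₃) > 0 and unstable when I(ν₃) < 0.*

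*(c) If β ≤ (1−2ε)b, the mode ν₃ in (b) is stable.*

### 5. 4. The fourth characteristic speed

In this section K = 1, b ≤ 1/6, and the speeds n₁, n₃ exist.

#### 5. 4. 1. Direction in which the roots cross the imaginary axis

Let I(ν) = 0 for some ν > ν₊, so that (14) holds at x = x₁. Regard E and O as functions of (s, x). We show that at this point

$$
J=E_sO_x-O_sE_x>0. \tag{16}
$$

From (14) and B ≤ 1/36 we get σ² > 2.97B. Hence 2B < 0.68σ² and B ≤ b/6 < σ/10. Put

$$q=-\frac{d\mu}{ds}=\frac{ks^2-2ls+1}{d^2}.$$

Direct expansion gives

$$
\begin{aligned}
\mu d&=k\sigma-Bc>0.7\,\sigma,\\
qd^2&=\sigma^2-Bs(3s-2-Bs)<d,\\
(aq-\mu)d^2&=2\sigma^2-B(9\sigma^2+10\sigma+2)+B^2s(6s-2-Bs)>0 .
\end{aligned}
$$

In the last line, the subtracted term is less than (0.25+1+0.68)σ². Also Ba = Bσ+2B < 0.23σ. Consequently

$$
aq>\mu>0,\qquad qr<1,\qquad Baq<\mu/3. \tag{17}
$$

Now use (s, v) as independent variables. Then x = s+1−v, w = a+v+B and r = v²+Bv−4s−B. Put

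$$
P=1+\frac{4s+B}{v^2},\qquad Z=\frac{l+Bc+\mu(a+B)}{v},\qquad U=\frac{qw-\mu}{v}.
$$

In these variables

$$
(O/v)_s=\eta U-\frac4v,\qquad (O/v)_v=P+\frac{\eta Z}{v},
$$

$$
(E/v)_s=2\eta q-2-\frac{4\gamma}{v},\qquad (E/v)_v=\gamma P+2+\frac{\eta l}{v^2}.
$$

Since E = O = 0, we have $J/v^2=(O/v)_s(E/v)_v-(O/v)_v(E/v)_s$. Multiplying out,

$$
\frac{J}{v^2}=2P-\frac8v+\eta\left[U\Big(\gamma P+2+\frac{\eta l}{v^2}\Big)-2qP+\frac{4(\gamma Zv-l)}{v^3}+\frac{2Z}{v}(1-\eta q)\right].
$$

The terms are estimated as follows:

– 2P−8/v = 2[(v−2)²+4σ+B]/v² > 0.

– By (17), U > q. As γ > 1, the first two terms in the bracket together exceed q(2−P) = q(r−Bv)/v² > −Bq/v.

– The third term exceeds 4γμa/v³ > 4γμ/(av).

– The equation O = 0 reads η(Z+μ) = r/v+2Bγ. Also Zv > l+Bc ≥ 1 > qr. So the fourth term exceeds 2Z/v−2qr/v²−4Bγq/v > −4Bγq/v.

The bracket therefore exceeds γ(4μ−5Baq)/(av), which is positive by (17). This proves (16).

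Since E_x < 0 at x₁, implicit differentiation gives

$$
\frac{dI}{ds}=-\frac{J}{E_x}>0. \tag{18}
$$

The root λ = iω is simple, because iΠ′(iω) = 2ω(bE_x+iωO_x) ≠ 0. It satisfies

$$
\operatorname{Re}\frac{d\lambda}{ds}=-\frac{bJ}{2\,|bE_x+i\omega O_x|^2}<0. \tag{19}
$$

#### 5. 4. 2. Stability along the upper branch

The upper branch ν > ν₊ is parametrized by n > n₁, with dν/dn > 0. At ν = ν₊ we have E(0) = 0, so x₁ = 0. Hence I(ν₊) equals

$$
Q=\Big(d+2B\gamma a-\eta\,[\,l+Bc+\mu(2a+B)\,]\Big)\Big|_{\nu=\nu_+}. \tag{20}
$$

By (18), I has at most one zero on (ν₊, ∞), and it changes there from negative to positive. By Theorem 1(a), I > 0 for n ≥ n₃. So there is no zero if Q > 0, and there is exactly one, at a speed in (n₁, n₃), if Q < 0.

Let Q = 0. Under the scaling of Section 5. 3. 3, (1−θε)Q is affine in θ and equals d > 0 at θ = 0. Thus Q > 0 for θ < 1, and then I > 0 on the whole branch. Letting θ → 1 gives I ≥ 0, and (18) excludes a zero.

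At a zero of I, the only roots of Π on the imaginary axis are $\pm i\sqrt{x_1}$. By (19), the Hopf theorem applies to the reduced system in the variables $ze^{-i\varphi}$, $\dot ze^{-i\varphi}$, $\dot\varphi$. The load speed is not constant on the resulting periodic solutions. If it were, the first equation of (1) would force the other two variables to tend to constants. This gives the second result.

**Theorem 2.** *Let K = 1 and b ≤ 1/6, and suppose that n₁ and n₃ exist.*

*(a) If Q ≥ 0, the fastest mode is stable for all n > n₁.*

*(b) If Q < 0, there is a speed n₄ ∈ (n₁, n₃) such that the fastest mode is unstable for n₁ < n < n₄ and stable for n > n₄. At n₄, motions with a nonconstant periodic load speed branch from it in a Hopf bifurcation.*

### 5. 5. Stability of the jam modes of several loads

#### 5. 5. 1. No load outweighs the others together

Let K ≥ 2, let all m_j ≤ 1/2, and let n ≠ n₂. If ρ = 0, the mode is combined and ν = 1 by (3), so n = n₂. Hence ρ > 0.

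The phase space of (5) is the direct sum of two invariant subspaces. In the first, ψ_j is the same for all loads of a cluster. In the second, ζ = 0 and Σm_jψ_j = 0 over each cluster, and there

$$
\ddot\psi_j+\beta\dot\psi_j+\rho_j\psi_j=0. \tag{21}
$$

Three cases are possible.

1) *At least two loads have ρ_j = −ρ.* They lie in one cluster, and (21) has a positive characteristic root. The mode is unstable.

2) *No load has ρ_j = −ρ.* The mode is combined, and ν < 1 by (3). By Section 5. 2, such a mode exists exactly when n < n₂, and it is unique. On the first subspace, (5) is the one-load system, which is stable by Theorem 1. Equations (21) are stable because ρ > 0. The mode is stable.

3) *Exactly one load, of mass fraction m, has ρ_j = −ρ.* The left side of (3) is (1−2m)ρ ≥ 0, so ν ≤ 1.

In this last case we seek solutions in the first subspace that are proportional to $e^{\lambda t}$ with λ real. Put L = λ²+βλ and g = εG(λ+iν), and let δ be the angle between the clusters. Eliminating ζ leaves a real system with the matrix

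$$
\begin{pmatrix}
L+\rho-(1-m)\operatorname{Re}g & -m\operatorname{Re}(e^{i\delta}g)\\
-(1-m)\operatorname{Re}(e^{-i\delta}g) & L-\rho-m\operatorname{Re}g
\end{pmatrix}.
$$

Its determinant is

$$
M(\lambda)=L^2-\rho^2+\big[(1-2m)\rho-L\big]\operatorname{Re}g+m(1-m)|g|^2\sin^2\delta. \tag{22}
$$

Rotation invariance gives M(0) = 0. Put F = 1/g and

$$
T(\lambda)=M|F|^2=(L^2-\rho^2)|F|^2+\big[(1-2m)\rho-L\big]\operatorname{Re}F+m(1-m)\sin^2\delta .
$$

Since εF = p⁻²+bp⁻³+p⁻⁴ with p = λ+iν,

$$
F(0)=\frac{1-\nu^2+ib\nu}{\varepsilon\nu^4},\qquad F'(0)=\frac{-3b\nu+i(4-2\nu^2)}{\varepsilon\nu^5}.
$$

Therefore

$$
T'(0)=-\frac{2b\rho^2(1+\nu^2)}{\varepsilon^2\nu^8}-\frac{3b(1-2m)\rho}{\varepsilon\nu^4}-\frac{\beta(1-\nu^2)}{\varepsilon\nu^4}<0 .
$$

As λ → +∞, T tends to ε⁻²−ε⁻¹+m(1−m)sin²δ > 0. Since T(0) = 0, the function T has a positive zero, and the mode is unstable. This completes the proof of the third result.

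**Theorem 3.** *In system (1), let K ≥ 2 and m_j ≤ 1/2 for all j, as holds for identical loads. Let b, β > 0 and 0 < ε < 1 be arbitrary.*

*(a) If 0 < n < 1+ε/(bβ), the combined mode with frequency ν < 1 is stable, and every other jam mode is unstable.*

*(b) If n > 1+ε/(bβ), every jam mode is unstable.*

#### 5. 5. 2. The bound 1/2 cannot be raised

Let K ≥ 2 and m = m₁ > 1/2. Fix b, β and n > 1, and let ε be small, so that n > n₂. Place the first load at the angle π−α and the others at α.

For ν > 1, the second equation of (2) determines α(ν) ∈ (0, π/2) and A = εA₀(ν) > 0. The functions α and A₀ are smooth and do not depend on ε. By the implicit function theorem, the first equation of (2) then has a solution ν = n+O(ε).

The light loads have ρ_j > 0, so equations (21) for their cluster are stable. On the first subspace, the eight roots tend as ε → 0 to the four roots of W and to −β, −β, 0, 0. One of the two small roots is exactly zero. Since ρ = O(ε), formula (22) gives the other as

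$$\lambda=\frac{\varepsilon}{\beta}\operatorname{Re}G(in)+O(\varepsilon^2)<0 .$$

This mode is stable. So Theorem 3(b) fails for every mass distribution with m₁ > 1/2.

### 5. 6. Examples with an unstable fastest mode

Let K = 1, and suppose that

$$
E(0)>0>O(0). \tag{23}
$$

Then N′(ν) > 0 by (11). The monic polynomial Π has the negative coefficient O(0), so it has a root in the open right half-plane. By Theorem 1, an unstable mode with N′ > 0 must be the fastest of three.

Fix a ratio κ = β/b > 1. Then γ = (κ+ε)/(1−ε) > κ. As b → 0 with ε and σ > 0 fixed, (10) gives

$$
\sigma E(0)\to\gamma\sigma^3-\eta(2\sigma^2+7\sigma+4),\qquad \sigma O(0)\to\sigma^3-\eta(3\sigma+4).
$$

Choose ξ with 1/κ < ξ < 1, and set σ³ = 4ξη. For small ε the first limit is positive and the second is negative. So (23) holds for small b at the speed n = N(ν), and at nearby speeds.

**Corollary.** *Fix β/b > 1. For every sufficiently small ε, and then every sufficiently small b, there is an interval of rotor speeds on which one load has three jam modes and the fastest is unstable.*

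For a numerical example, take ε = b = 0.01 and β = 0.1. Table 1 gives rounded values from (4), (10) and (15).

**Table 1.** The fastest mode at two rotor speeds

| ν₃ | n | E(0) | O(0) | I | Mode |
|---|---|---|---|---|---|
| 1.1 | 1.136 | 0.181 | −0.173 | −0.189 | unstable |
| 1.5 | 1.505 | 15.67 | 1.507 | 0.092 | stable |

By Theorem 2, n₄ lies between these two speeds.

## 6. Discussion of the results on the stability of jam modes

The parameters b = 0.1, β = ε = 0.01 used in [1] satisfy β ≤ (1−2ε)b. Theorem 1 thus proves the local stability observed there. Exchanging the values of b and β gives the counterexample of Table 1, so the general conclusion of [1] about the fastest mode needs a restriction.

By Theorem 1(c) and the Corollary, the critical ratio for light loads is β/b = 1. For b ≤ 1/6 the exact restriction is Q ≥ 0. When it fails, the bifurcation diagram contains the additional speed n₄ and motions with a periodically varying load speed.

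Theorem 3 shows that a single load behaves differently from two or more identical loads. With identical loads, every jam mode above the resonance frequency is unstable. Such an exciter can work in a stable jam mode only up to the speed n₂. For a given total load mass and given b and β, this speed does not depend on the number of loads.

The results have the following limitations:

– stability is local, and neither regions of attraction nor the global stability asserted in [1] are examined;

– the critical cases are not decided, namely multiple roots of (4), the equality I = 0, and the speed n = n₂ for several loads;

– for b > 1/6, Theorem 1 applies, but uniqueness of the change of stability is not proved;

– the stability of the motions born at n₄ is not determined.

## 7. Conclusions

1. One load has at most three jam frequencies. When there are three distinct ones, the slowest mode is stable, the middle one is unstable, and the stability of the fastest is given by the sign of (15) whenever that value is nonzero. The fastest mode is stable if β ≤ (1−2ε)b, and it can be unstable for any ratio β/b > 1.

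2. For b ≤ 1/6, the fastest mode is stable at all n > n₁ if and only if Q ≥ 0. Otherwise it is unstable on a single interval (n₁, n₄), which ends in a Hopf bifurcation.

3. Suppose that several loads have the same geometry and friction proportional to mass, and that none outweighs the others together. For n < n₂ the slowest combined mode is the only stable jam mode. For n > n₂ all jam modes are unstable.
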